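# Nearest neighbor density estimation from quasi-polynomially many observations for normal laws and weakly dependent normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** However $k$ is chosen, the $k$-nearest neighbor density estimate needs $d^{(1/4-o(1))d}$ observations to have small relative error at a typical point of the standard normal law in $R^d$. This paper shows that a linear combination of the logarithms of nearest neighbor statistics, with explicit nonrandom orders and signed weights, needs far fewer. As $d\to\infty$, $\exp\{C(\log d)^2\}$ observations suffice for all normal laws with bounded condition number. Also, $\exp\{(\log d)^C\}$ observations suffice for a nonparametric class of bounded signals in normal noise, whose coordinates in an unknown orthonormal basis are weakly dependent and regular at the ends of their ranges. For the normal laws, the order $(\log d)^2$ of the exponent is optimal among all estimates that use only the distances to the point of estimation.

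*Keywords:* Curse of dimensionality; Density estimation; Nearest neighbor method

## 1. Introduction

Nonparametric density estimates are valued because they require no fitted model, but they deteriorate quickly as the dimension $d$ grows. Silverman (1986) tabulated this effect for kernel estimates of a normal density. Later studies with growing dimension keep the sample size $n$ at least exponential in $d$ (e.g. McDonald, 2017; Biroli and Mézard, 2024). Methods that avoid the curse of dimensionality usually fit a structure to the coordinates, such as independent components (e.g. Samarov and Tsybakov, 2004).

The $k$-nearest neighbor method of Loftsgaarden and Quesenberry (1965) uses only distances and is often recommended for multi-dimensional data. For fixed $d$, its rates were studied by Mack and Rosenblatt (1979) and Zhao and Lai (2022), and a weighted version by Biau et al. (2011). Motivated by the curse of dimensionality, Kung et al. (2012) asked for the best linear combination of nearest neighbor estimates. From a Gamma limit for fixed $d$ and small orders, they concluded that the last term alone is optimal.

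That conclusion concerns a regime where bias is negligible, and it leaves open what a combination can achieve in high dimensions. We show that a combination on the logarithmic scale can reduce the sample size from superexponential to quasi-polynomial in $d$. This holds for normal mixtures that satisfy an analyticity condition. We verify the condition for well-conditioned normal laws and for a nonparametric class with weak dependence. To our knowledge, no estimate based only on nearest neighbor distances was known to have vanishing relative error on such classes with a subexponential sample.

Several of the ideas have earlier sources. Signed combinations of logarithms were used for bias reduction in fixed dimension by Terrell and Scott (1980) and Berrett et al. (2019). Okuno and Shimodaira (2020) extrapolated nearest neighbor classifiers to $k=0$. Our main borrowing is the interpolation method of Barvinok (2016), which recovers a partition function without complex zeros from logarithmically many derivatives. To transfer it to order statistics, we use the saddlepoint method (Daniels, 1954) with a Gamma base (Wood et al., 1993) and the integration by parts of Temme (1982).

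In Section 2, we derive a Gamma representation of the distances in high dimensions, construct the estimate and bound its error. Section 3 gives lower bounds for all estimates based on distances and for the combinations of Kung et al. The last section discusses limitations.

## 2. Probability density estimation

Let $\boldsymbol s_1,\dots,\boldsymbol s_n$ be independent observations from a density $f$ on $R^d$. Let $D_{(1)}\le\dots\le D_{(n)}$ be their ordered Euclidean distances to a point $\boldsymbol s_0$. As in Kung et al. (2012), put $U_k=nD_{(k)}^d$ and $U_k^*=(k-1)/(C_dU_k)$, where $C_d$ is the volume of the unit ball.

Density values vary exponentially with $d$, so we measure relative error. An estimate $T$ is called *consistent* on a class if $T/f(\boldsymbol s_0)\to1$ in probability as $d\to\infty$, uniformly over the class, when $\boldsymbol s_0$ is drawn from $f$ independently of the sample.

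Put $N=d/2$. Let $G$ and $\gamma$ be the distribution function and density of $\chi_d^2/d$, which is Gamma with shape and rate $N$. Suppose that an observation has the form $\boldsymbol s=\boldsymbol Y+\boldsymbol Z$, where $\boldsymbol Z$ is standard normal and independent of $\boldsymbol Y$. Our estimate will be scale equivariant, so the noise level need not be known. For fixed $\boldsymbol s_0$, let $F$ be the distribution function of $S=\|\boldsymbol s-\boldsymbol s_0\|^2/d$, and define
$$\Lambda(t)=E\exp\{-(1-t)\|\boldsymbol Y-\boldsymbol s_0\|^2/2\},\qquad \psi(t)=N^{-1}\log\Lambda(t).$$
Integrating out $\boldsymbol Z$ gives
$$E\exp\{-N(1/t-1)S\}=t^N\Lambda(t),\qquad f(\boldsymbol s_0)=(2\pi)^{-N}\Lambda(0).\tag{1}$$
Typical distances thus describe $\Lambda$ near $t=1$, whereas the density is determined at $t=0$. To connect the two points, take $0<\delta\le1/4$ and $0<\eta\le1$, and let
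$$\Omega_\delta=\bigcup_{0\le t\le1}\{z\in\mathbb C:|z-t|<\delta(1+\eta-t)\}.$$
This set is the convex hull of two discs.

**Condition A.** We have $d^{-1/4}\le\eta\le1$, and $\psi$ extends from $[0,1]$ to an analytic function on $\Omega_\delta$ with $|\psi'|\le M$ and $|\psi''|\le M$.

In Theorems 1 and 2, the positive constants $c,C,\alpha,d_0,\rho_0$ and all implied constants depend only on $\delta$ and $M$. The values of $c$, $C$ and $\alpha$ may change within a proof. We write $\xi=\exp(-c\eta\sqrt d)$. The first theorem says that $S$ is almost exactly an analytic function of a Gamma variable, and that the slope of this function at zero gives the density.

**Theorem 1.** *Assume Condition A and $d\ge d_0$. There is an analytic function $q$ on $\Omega_\alpha$, real on the real axis, with $q(0)=0$, $\operatorname{Re}q'\ge c$ and $|q'|\le C$, such that*
$$F\{q(u)\}=G(u)+O(\xi),\qquad 0<u<1+\alpha\eta,\tag{2}$$
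$$\log f(\boldsymbol s_0)=-N\log\{2\pi q'(0)\}+O(\xi).\tag{3}$$

**Proof.** The Laplace transform of a positive measure is singular at its abscissa of convergence (Widder, 1941, Chapter II). Hence the expectation defining $\Lambda$ converges for $\operatorname{Re}t<1+\delta\eta$, and $\Lambda=e^{N\psi}$ on $\Omega_\delta$.

Call a function *regular* if it is analytic and bounded by $C$ on some $\Omega_\alpha$ and is real on the real axis. Call it *positive* if it is also at least $c$ on $[0,1]$. We use three facts.

(i) Cauchy's inequality gives $\sup_{\Omega_{\alpha-x}}|g'|\le(x\eta)^{-1}\sup_{\Omega_\alpha}|g|$ for $0<x<\alpha$.

(ii) If $g$ is positive, Schwarz's lemma on each defining disc gives $\operatorname{Re}g\ge c/2$ after $\alpha$ is reduced. So $1/g$ and $\sqrt g$ are positive and $\log g$ is regular.

(iii) If $\theta(0)=0$, $\theta(1)=1$ and $\theta'$ is positive, then composition with $\theta^{-1}$ preserves regularity. Indeed, (ii) and convexity give $|\theta(z)-\theta(z')|\ge c|z-z'|$ on $\Omega_\alpha$ for all small $\alpha$. Since $1-\theta(t)\le C(1-t)$ on $[0,1]$, Rouché's theorem on the defining discs gives $\theta(\Omega_\alpha)\supset\Omega_{c\alpha}$.

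*Step 1: a change of variable.* Define
$$y(t)=t+t^2\psi'(t),\qquad J(t)=t\exp[\psi(t)+(1-t)\{1+t\psi'(t)\}].$$
On the real axis $\psi$ is increasing and convex, so $y'\ge1$ on $[0,1]$. We have $J(0)=0$, $J(1)=1$ and $J'(t)=(1-t)g(t)$, where $g(t)=y'(t)J(t)/t$ is positive. Therefore
$$1-J(t)=(1-t)^2B(t),\qquad B(t)=\int_0^1x\,g\{1-x(1-t)\}\,dx,$$
and $B$ is positive. The function $\chi(t)=(1-t)\sqrt{B(t)}$ decreases from 1 to 0 on $[0,1]$, and $-\chi'=g/(2\sqrt B)$ is positive.

Let $J_0(u)=ue^{1-u}$ and $\chi_0$ be the same functions for $\psi=0$. The inverse of $\chi_0$ is analytic on a fixed neighborhood of $[0,1]$. So $\theta=\chi_0^{-1}\circ\chi$ satisfies the assumptions of (iii), and
$$J_0\{\theta(t)\}=J(t),\qquad \theta'(0)=e^{\psi(0)}.\tag{4}$$
Put $y_1=y\circ\theta^{-1}$.

*Step 2: the density of $S$.* For real $0<t<1+\delta\eta$, Fourier inversion of (1) gives
$$F'\{y(t)\}=\frac{NJ(t)^N}{2\pi t}\int_{-\infty}^\infty I(t,\tau)\,d\tau,\qquad I(t,\tau)=\frac{e^{iN\tau y(t)/t}}{(1+i\tau)^N}\,\frac{\Lambda\{t/(1+i\tau)\}}{\Lambda(t)}.$$
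Since $\operatorname{Re}\{t/(1+i\tau)\}\le t$, we have $|I|\le(1+\tau^2)^{-N/2}$. Consequently,
$$F'\{y(t)\}=\sqrt{\frac N{2\pi}}\,\frac{J(t)^N}{t}\{a(t)+O(\xi)\},\qquad a(t)=\sqrt{\frac N{2\pi}}\int_{-c\eta}^{c\eta}I(t,\tau)\,d\tau.$$
For small $c$ and $\alpha$, the last integrand is analytic in $t\in\Omega_\alpha$. By (i), $\psi'''=O(1/\eta)$ on $\Omega_{\delta/2}$, so Taylor's formula gives
$$N^{-1}\log I(t,\tau)=-y'(t)\tau^2/2+O(|\tau|^3/\eta).$$
As $\operatorname{Re}y'\ge1/2$, it follows that $a(t)=y'(t)^{-1/2}+O\{1/(\eta\sqrt N)\}$. Thus $a$ is positive.

For $\psi=0$, the inversion formula reads $\gamma(u)=A\sqrt{N/(2\pi)}\,J_0(u)^N/u$ with a constant $A=a(0)+O(\xi)$. Hence, by (4),
$$\frac{d}{du}F\{y_1(u)\}=\gamma(u)\{b(u)+O(\xi)\},\qquad b\{\theta(t)\}=\frac{\theta(t)y'(t)a(t)}{t\,\theta'(t)A},\tag{5}$$
for $0<u\le1+c\eta$. The function $b$ is positive, and $b(0)=1+O(\xi)$.

*Step 3: the distribution function.* Put $b_0=b$, and define
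$$\tilde b_j(u)=\frac{b_j(u)-b_j(1)}{1-u},\qquad b_{j+1}(u)=-\frac uN\,\tilde b_j'(u).$$
Since $\{u\gamma(u)\}'=N(1-u)\gamma(u)$, integration by parts gives
$$\int_0^u\gamma b_j=b_j(1)G(u)+N^{-1}u\gamma(u)\tilde b_j(u)+\int_0^u\gamma b_{j+1}.$$
By convexity of the domain, $\sup|\tilde b_j|\le\sup|b_j'|$. Apply (i) $2j+1$ times with $x=\alpha/(4j+2)$. On $\Omega_{\alpha/2}$, for $j\ge1$, this gives
$$|b_j|\le C\left(\frac{Cj^2}{N\eta^2}\right)^j,\qquad|\tilde b_j|\le\frac{Cj}{\eta}\left(\frac{Cj^2}{N\eta^2}\right)^j.$$
Let $r$ be the largest integer with $Cr^2/(N\eta^2)\le e^{-1}$. Then $b_r=O(\xi)$, and (5) yields
$$F\{y_1(u)\}=\kappa G(u)+N^{-1}u\gamma(u)R(u)+O(\xi),\tag{6}$$
where
$$\kappa=\sum_{j<r}b_j(1)=b(1)+O\left(\frac1{N\eta^2}\right),\qquad R=\sum_{j<r}\tilde b_j=\tilde b_0+O\left(\frac1{N\eta^3}\right).$$

Take $u=1+c\eta$. By Markov's inequality, (1) and (4), both $1-F\{y_1(u)\}$ and $1-G(u)$ are at most $J_0(u)^N\le e^{-cN\eta^2}$. The middle term of (6) is also $O(\xi)$ there. Hence $\kappa=1+O(\xi)$. Because $b_j(0)=0$ for $j\ge1$, we also obtain $R(0)=b(0)-\kappa=O(\xi)$.

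*Step 4: absorbing the middle term.* For $u>0$ and real $z$,
$$G(ue^{z/N})-G(u)=N^{-1}u\gamma(u)H(u,z),\qquad H(u,z)=\int_0^z\exp\{x-Nu(e^{x/N}-1)\}\,dx.$$
We solve $H(u,z)=R(u)$ for complex $u\in\Omega_\alpha$. Let $z_0(u)=(1-u)^{-1}\log\{b(u)/b(1)\}$. This function is analytic, with $z_0=O(1/\eta)$ and $(1-u)z_0=O(1)$. For $|z-z_0|\le1$, replacing the integrand of $H$ by $e^{(1-u)x}$ changes $H$ by $O\{1/(N\eta^3)\}$. Also, $\int_0^{z_0}e^{(1-u)x}dx=\tilde b_0(u)/b(1)$. Step 3 therefore gives
$$H(u,z)-R(u)=\frac{b(u)}{b(1)}\int_0^{z-z_0}e^{(1-u)x}\,dx+O\left(\frac1{N\eta^3}\right).$$
The remainder is $O(d^{-1/4})$. On the circle $|z-z_0|=1/4$, the integral differs from $z-z_0$ by at most $0.65|z-z_0|$. By Rouché's theorem there is exactly one root $z(u)$ inside the circle. It is analytic in $u$, real for real $u$, and $O(1/\eta)$. Since $H(0,z)=e^z-1$, we have $z(0)=O(\xi)$.

Put $v(u)=ue^{z(u)/N}$. Then (6) becomes $F\{y_1(u)\}=G\{v(u)\}+O(\xi)$. Since $v(u)-u=O\{1/(N\eta)\}=o(\eta)$, the map $v$ has an analytic inverse on a smaller $\Omega_\alpha$, with derivative $1+o(1)$. The function $q=y_1\circ v^{-1}$ has a positive derivative and satisfies (2). Finally, (4) gives $-N\log q'(0)=N\psi(0)+z(0)$, and (3) follows from (1). □

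By (2), $D_{(k)}^2/d$ estimates $q(u)$ when $k\approx nG(u)$. By (3), it remains to extrapolate $\log\{q(u)/u\}$ from $u\approx1$ to $u=0$. For $0<\rho\le1$, put
$$\epsilon=(1+1/\eta)^{-1/\rho},\qquad m=\lceil6\epsilon^{-1}\log d\rceil,\qquad\phi(\zeta)=1+\eta-\eta(1-\zeta)^{-\rho}.$$
Then $\phi(0)=1$ and $\phi(1-\epsilon)=0$. For $j=0,\dots,m$, define
$$u_j=\phi(j/d),\qquad k_j=\lceil nG(u_j)\rceil,\qquad\omega_j=\prod_{0\le i\le m,\ i\ne j}\frac{d(1-\epsilon)-i}{j-i}.$$
The proposed estimate is given by
$$\log\hat f(\boldsymbol s_0)=\frac d2\sum_{j=0}^m\omega_j\log\frac{d\,u_j}{2\pi D_{(k_j)}^2}.\tag{7}$$
The $\omega_j$ are Lagrange interpolation weights, so they sum to one. Thus $\hat f$ is a known constant times $\prod_j(U_{k_j}^*)^{\omega_j}$, and it is equivariant under shifts, rotations and changes of scale.

**Theorem 2.** *Assume Condition A, $d\ge d_0$, $\rho\le\rho_0$ and $\epsilon\ge d^{-1/8}$. If $n\ge(2d)^{4m+8}$, then*
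$$P\{|\log\hat f(\boldsymbol s_0)-\log f(\boldsymbol s_0)|>C/d\}\le2\exp(-2\sqrt n).$$

**Proof.** Since $q(u)/u=\int_0^1q'(xu)\,dx$, the function $g(u)=\log\{q(u)/u\}$ is analytic and bounded by $C$ on $\Omega_\alpha$.

Let $|\zeta|\le1-\epsilon/2$, and let $x$ be the point of $[\epsilon,1]$ nearest to $|1-\zeta|$. Then $|\log\{(1-\zeta)/x\}|\le\log2+\pi/2<3$. The point $t=\phi(1-x)$ lies in $[0,1]$ and satisfies $1+\eta-t=\eta x^{-\rho}$, so
$$|\phi(\zeta)-t|\le(e^{3\rho}-1)(1+\eta-t).$$
For small $\rho_0$, the map $\phi$ therefore sends this disc into $\Omega_\alpha$. Interpolate $g\circ\phi$ at the nodes $j/d$ and evaluate at $1-\epsilon$. Hermite's contour formula for the error gives
$$\Big|\sum_j\omega_jg(u_j)-g(0)\Big|\le\frac C\epsilon\prod_{j=0}^m\frac{1-\epsilon-j/d}{1-\epsilon/2-j/d}\le\frac C\epsilon e^{-m\epsilon/2}\le\frac C{d^2}.\tag{8}$$
Moreover, $|\omega_j|\le d^m/\{j!(m-j)!\}$, so $\sum_j|\omega_j|\le(2d)^m$.

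The empirical distribution function $F_n$ satisfies $P(\sup|F_n-F|>x)\le2e^{-2nx^2}$ (Massart, 1990). So, outside an event of probability $2\exp(-2\sqrt n)$,
$$|F(D_{(k_j)}^2/d)-G(u_j)|\le2n^{-1/4}\quad\text{for all }j.$$
For large $d$, we have $0\le1-u_j\le2m/d\le2d^{-1/2}$, and $\gamma(u)\ge1$ for $|u-1|\le3d^{-1/2}$. Put $h=3n^{-1/4}+C\xi$, which is at most $d^{-1/2}$. By (2), $D_{(k_j)}^2/d$ lies between $q(u_j-h)$ and $q(u_j+h)$. Hence
$$\log\{D_{(k_j)}^2/(d\,u_j)\}=g(u_j)+O(h).$$
Together with (3), (7) and (8), this gives
$$|\log\hat f(\boldsymbol s_0)-\log f(\boldsymbol s_0)|\le C/d+Cd(2d)^m(n^{-1/4}+\xi).$$
By assumption, $(2d)^mn^{-1/4}\le d^{-2}$. Since $m\log(2d)=o(d^{1/4})$ and $\eta\sqrt d\ge d^{1/4}$, also $(2d)^m\xi\le d^{-2}$ for large $d$. □

We now verify Condition A for two classes. Fix an integer $K\ge2$. In the rest of this section, constants depend only on $K$. Let $\mathcal N_K$ be the class of nondegenerate normal laws on $R^d$ whose covariance matrix has condition number at most $K$.

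By equivariance, we may take mean zero and covariance $\operatorname{diag}(1+v_i)$ with $0\le v_i\le K-1$. Write $\boldsymbol s_0=(x_1,\dots,x_d)'$ and $\beta=1-t$. Then $\Lambda$ equals
$$\Lambda_0=\prod_{i=1}^d(1+\beta v_i)^{-1/2}\exp(-\beta_ix_i^2/2),\qquad\beta_i=\frac\beta{1+\beta v_i}.\tag{9}$$
If $\delta\le1/(4K)$, then $\operatorname{Re}(1+\beta v_i)\ge1/2$ on $\Omega_\delta$. So Condition A holds with $\eta=1$ whenever $\|\boldsymbol s_0\|^2\le2Kd$. The probability of this event tends to one uniformly over the class. With $\eta=1$ and $\rho$ fixed, we have $m=O(\log d)$, and Theorem 2 gives the following result.

**Corollary 1.** *There are $\rho$ and $C$, depending only on $K$, such that $\hat f$ with $\eta=1$ is consistent on $\mathcal N_K$ whenever $n\ge\exp\{C(\log d)^2\}$. It uses $O(\log d)$ orders, each equal to $\{1/2+o(1)\}n$.*

Next, let $\mathcal M_K$ be the class of laws of
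$$\boldsymbol\mu+\sigma\boldsymbol O(W_1+\sigma_1Z_1,\dots,W_d+\sigma_dZ_d)'.$$
Here $\boldsymbol\mu\in R^d$, $\sigma>0$, $\boldsymbol O$ is orthogonal and $1\le\sigma_i^2\le K$. The signal $\boldsymbol W$ is independent of $\boldsymbol Z$ and has a law proportional to $\prod_e\{1+h_e(\boldsymbol w)\}\prod_i\nu_i(dw_i)$, subject to two requirements.

(a) Each $\nu_i$ is a probability measure on $[-K,K]$. If $a_i$ and $b_i$ are the least and greatest points of its support, then for all $r>0$,
$$\nu_i[a_i,a_i+2r]\le K\nu_i[a_i,a_i+r],\qquad\nu_i[b_i-2r,b_i]\le K\nu_i[b_i-r,b_i].$$

(b) Each $h_e$ is a real function of between one and $K$ coordinates, and each coordinate enters at most $K$ of these functions. Also $|h_e|\le c_K$, where $c_K=(3\Delta^22^{\Delta+K})^{-1}$ and $\Delta=K(K+1)$.

Only $K$ is assumed known. For suitable $K$, requirement (a) holds for any bounded law with atoms at both ends, and for any density on an interval that is bounded away from zero and infinity. Omitting the $h_e$ gives independent coordinates, and $\boldsymbol W=\boldsymbol 0$ gives $\mathcal N_K$.

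**Theorem 3.** *There are $\rho$ and $C$, depending only on $K$, such that $\hat f$ with $\eta=(\log d)^{-1/2}$ is consistent on $\mathcal M_K$ whenever $n\ge\exp\{(\log d)^C\}$.*

**Proof.** Take $\boldsymbol\mu=\boldsymbol0$, $\sigma=1$, $\boldsymbol O=\boldsymbol I$ and $v_i=\sigma_i^2-1$. With probability tending to one uniformly over the class, $\sum x_i^2\le Cd$ and $\max|x_i|\le C/\eta$. It suffices to verify Condition A at such points, since $1/\epsilon$ and $m$ are then bounded by powers of $\log d$ and Theorem 2 applies. With $g_i(w)=x_iw-w^2/2$ and the notation of (9),
$$\Lambda=\Lambda_0\Lambda_1,\qquad\Lambda_1=E\exp\Big\{\sum_i\beta_ig_i(W_i)\Big\}.$$
The factor $\Lambda_0$ is handled as before. We show that, for small $\delta$, the factor $\Lambda_1$ has no zero in $\Omega_\delta$ and the first two derivatives of its logarithm are $O(d)$.

*Step 1: one coordinate.* Fix $t\in\Omega_\delta$. There is $\beta^\circ\in[0,1]$ with $|\beta-\beta^\circ|<\delta(\eta+\beta^\circ)$. Then $\beta_i^\circ=\beta^\circ/(1+\beta^\circ v_i)$ satisfies $|\beta_i-\beta_i^\circ|\le2\delta(\eta+\beta_i^\circ)$. Suppose that $x_i\ge0$, the other case being symmetric. For $x>0$, let
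$$L(x)=\int e^{-x(b_i-w)}\nu_i(dw)=\int_0^\infty e^{-r}\nu_i[b_i-r/x,b_i]\,dr.$$
By (a), $L(x/2)\le KL(x)$. Let $E^\circ$ denote expectation under the law proportional to $e^{\beta_i^\circ g_i}\nu_i$. Since $w^2\le K^2$, it follows that $E^\circ\exp\{\beta_i^\circ x_i(b_i-w)/2\}\le C$.

Put $V=(\beta_i-\beta_i^\circ)\{g_i(w)-g_i(b_i)\}$. As $\eta x_i\le C$, we have $|V|\le2\delta\{\beta_i^\circ x_i(b_i-w)+C\}$. Jensen's inequality gives $E^\circ e^{|V|}\le C^{4\delta}\le4/3$ for small $\delta$, and hence $|E^\circ e^V|\ge2/3$. So $\int e^{\beta_ig_i}d\nu_i\ne0$, and the complex measure
$$\tilde\nu_i=e^{\beta_ig_i}\nu_i\Big/\int e^{\beta_ig_i}d\nu_i$$
has total mass one and total variation at most 2.

*Step 2: the interactions.* We use an induction in the style of Dobrushin (1996). Let $\ell_i=K|x_i|+K^2$, which bounds $|g_i|$. Add to the family $\{h_e\}$ the $d$ functions $\exp\{\zeta_ig_i(w_i)/\ell_i\}-1$, where the $\zeta_i$ are complex and $|\zeta_i|<c_K/2$. These are also bounded by $c_K$. Call two members adjacent if they share a coordinate. Each member is adjacent to at most $\Delta$ members, itself included. For a subfamily $\mathcal A$, put
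$$\Xi(\mathcal A)=\int\prod_{e\in\mathcal A}(1+h_e)\,d\tilde\nu_1\cdots d\tilde\nu_d.$$
We claim that $\Xi(\mathcal A)\ne0$ and
$$|\Xi(\mathcal A\cup\{e\})/\Xi(\mathcal A)-1|\le1/2,\qquad e\notin\mathcal A.\tag{10}$$
Use induction on $|\mathcal A|$, starting from $\Xi(\emptyset)=1$. Expand the product and group its terms by the connected component $\Gamma\subset\mathcal A\cup\{e\}$ that contains $e$. This gives
$$\Xi(\mathcal A\cup\{e\})-\Xi(\mathcal A)=\sum_\Gamma\Xi(\mathcal A_\Gamma)\int\prod_{e'\in\Gamma}h_{e'}\,d\tilde\nu_1\cdots d\tilde\nu_d,$$
where $\mathcal A_\Gamma$ consists of the members of $\mathcal A$ not adjacent to any member of $\Gamma$. The integral has modulus at most $(2^Kc_K)^{|\Gamma|}$. The induction hypothesis gives $\Xi(\mathcal A)\ne0$ and $|\Xi(\mathcal A_\Gamma)|\le2^{\Delta|\Gamma|}|\Xi(\mathcal A)|$. There are at most $\Delta^{2j}$ sets $\Gamma$ of size $j$, because each is traced by a walk around a spanning tree. The sum is thus bounded by $|\Xi(\mathcal A)|\sum_{j\ge1}3^{-j}$, which proves (10).

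*Step 3: the derivatives.* Let $\Phi(\zeta_1,\dots,\zeta_d)$ be an analytic logarithm of $\Xi$ for the whole family. Removing the $i$th added function removes the dependence on $\zeta_i$. So (10) and Cauchy's inequality give $|\partial_i\Phi|\le C$ when $\max_j|\zeta_j|\le c_K/4$. Apply Cauchy's inequality again along complex lines through zero whose directions have all entries of modulus one. This yields $\sum_j|\partial_i\partial_j\Phi(0)|\le C$.

When $\beta$ is replaced by $\beta+z$, the function $\Lambda_1$ equals a nonzero constant times $e^\Phi$, evaluated at $\zeta_i=\ell_i\{\beta_i(\beta+z)-\beta_i(\beta)\}$. In particular, $\Lambda_1\ne0$ at $t$. The first two derivatives of $\beta_i$ are bounded. So those of $\log\Lambda_1$ are bounded by
$$C\sum_i\ell_i+C\sum_{i,j}|\partial_i\partial_j\Phi(0)|(\ell_i^2+\ell_j^2)\le Cd.$$
Since $\Omega_\delta$ is convex, $\log\Lambda_1$ extends analytically to it, and Condition A holds. □

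## 3. Comparison with other estimates

We compare $\hat f$ with its competitors through lower bounds on the sample size. All the bounds use laws in $\mathcal N_2$, so they apply to every $\mathcal N_K$ and $\mathcal M_K$. The first shows that the exponent in Corollary 1 has the best possible order. It uses spectra with matching moments, a device familiar from spectrum estimation (e.g. Kong and Valiant, 2017).

**Theorem 4.** *If $n\le\exp\{(\log d)^2/25\}$, then every positive estimate $T=T(D_{(1)},\dots,D_{(n)})$ satisfies*
$$\sup_{f\in\mathcal N_2}P\{|\log T-\log f(\boldsymbol s_0)|>\sqrt d\}\ge1/2-o(1)$$
*as $d\to\infty$, where $\boldsymbol s_0$ is drawn from $f$ independently of the sample.*

**Proof.** Put $L=\lfloor(\log d)/8\rfloor$, $p=2L+1$ and $b=\lfloor d/p\rfloor$. For $\vartheta\in\{0,\pi\}$, let
$$\lambda_{j,\vartheta}=\big|1-\tfrac16e^{i(2\pi j+\vartheta)/p}\big|^2,\qquad j=1,\dots,p.$$
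Let $\boldsymbol\Sigma_\vartheta$ be diagonal, with each $\lambda_{j,\vartheta}$ repeated $b$ times and the remaining entries equal to one. All entries lie in $[25/36,49/36]$, so the centered normal law $f_\vartheta$ with this covariance belongs to $\mathcal N_2$.

The sum of a trigonometric polynomial of degree less than $p$ over $p$ equally spaced angles does not depend on their offset. Hence $\sum_j\lambda_{j,\vartheta}^l$ is the same for both $\vartheta$ when $0\le l\le2L$. In contrast,
$$\det\boldsymbol\Sigma_\vartheta=|1-6^{-p}e^{i\vartheta}|^{2b}.$$

We first couple the two points of estimation. Write $\boldsymbol s_0=\boldsymbol\Sigma_\vartheta^{1/2}\boldsymbol z$ with $\boldsymbol z$ standard normal, and let $Q_j\sim\chi_b^2$ be the squared norm of the $j$th block of $\boldsymbol z$. Consider the vector $(\sum_j\lambda_{j,\vartheta}^lQ_j)_{0\le l\le L}$. If the $Q_j$ were independent normal variables with mean $b$ and variance $2b$, its law would not depend on $\vartheta$. This replacement costs $O(pb^{-1/2})=o(1)$ in total variation.

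So there is a coupling under which, with probability $1-o(1)$, the numbers $\boldsymbol z'\boldsymbol\Sigma_\vartheta^l\boldsymbol z$, $0\le l\le L$, agree in the two models and $\|\boldsymbol z\|^2\le2d$. On this event, the two values of $\log f_\vartheta(\boldsymbol s_0)$ differ by
$$b\log\frac{1+6^{-p}}{1-6^{-p}}\ge\frac{c\,d^{0.55}}{\log d}>2\sqrt d\tag{11}$$
for large $d$.

Given $\boldsymbol s_0$, the characteristic function $\varphi_\vartheta$ of $\|\boldsymbol s-\boldsymbol s_0\|^2$ satisfies $|\varphi_\vartheta(\tau)|\le(1+\tau^2)^{-d/4}$. For $|\tau|<1/3$,
$$\log\varphi_\vartheta(\tau)=\frac12\sum_{l\ge1}(2i\tau)^l\big(l^{-1}\operatorname{tr}\boldsymbol\Sigma_\vartheta^l+\boldsymbol z'\boldsymbol\Sigma_\vartheta^l\boldsymbol z\big).$$
On the coupling event, the first $L$ terms agree. Hence $|\varphi_0-\varphi_\pi|\le Cd(3d^{-1/3})^{L+1}$ for $|\tau|\le d^{-1/3}$. The integral of $|\varphi_\vartheta|$ over the other values of $\tau$ is $O\{\exp(-cd^{1/3})\}$. By Fourier inversion, the two densities differ by at most
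$$\exp\{-(\log d)^2/24+O(\log d)\}.$$
Both laws put mass at most $e^{-cd}$ outside $[0,12d]$, so their total variation distance has a bound of the same form. This bound is $o(1/n)$. The two samples of distances can therefore be coupled to coincide with probability $1-o(1)$. Then $T$ takes the same value in both models, and by (11) its logarithm is wrong by more than $\sqrt d$ in at least one. □

The next theorem explains why (7) uses both signed weights and logarithms. Part (a) covers any order and any convex combination of the $U_k^*$, even if chosen from the data. It also covers all three estimates in the simulation study of Kung et al. (2012), since each is at most $\max_kk/(C_dU_k)$.

**Theorem 5.** *(a) Let $f$ be standard normal, and draw $\boldsymbol s_0$ from $f$ independently of the sample. If $n\le d^{(1/4-a)d}$ for a fixed $a\in(0,1/4)$, then*
$$\max_{1\le k\le n}\frac{k}{C_dU_kf(\boldsymbol s_0)}\to0\quad\text{in probability.}$$
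*(b) There is $c>0$ such that, if $n\le e^{cd}$, no estimate $\sum_k\omega_kU_k^*$ with nonrandom real weights is consistent on $\mathcal N_2$.*

**Proof.** (a) Put $v=\|\boldsymbol s_0\|^2/d=1+O_p(d^{-1/2})$. By (1) and Markov's inequality,
$$F(y)\le\exp[N\{(1/t-1)y+\log t-(1-t)v\}],\qquad0<t\le1.$$
Taking $t=y=y_0=d^{a-1/2}$ gives $nF(y_0)\le n(ey_0)^N\to0$. So $D_{(1)}^2/d>y_0$ with probability tending to one.

By Stirling's formula, $C_d(dy)^N\ge cN^{-1/2}(2\pi ey)^N$. For $y_0\le y\le2$, choose $t$ with $y=t+t^2$. Using $\log(1+t)\ge t-t^2/2$, we get
$$\frac{F(y)}{C_d(dy)^Nf(\boldsymbol s_0)}\le C\sqrt N\exp[N\{-t^2/2+t(v-1)\}].$$
For $y>2$, the bound with $t=1$ remains valid. Since $t\ge y_0/2$, the supremum of the left side over $y\ge y_0$ tends to zero in probability. Finally, the $F(D_{(k)}^2/d)$ are uniform order statistics, so
$$P\{F(D_{(k)}^2/d)\le k/(nx)\}\le\binom nk\Big(\frac k{nx}\Big)^k\le(e/x)^k.$$
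Summing over $k$ shows that $\max_kk/\{nF(D_{(k)}^2/d)\}=O_p(1)$, which proves (a).

(b) Let $f_0$ be standard normal. Let $f_1$ be centered normal with $\lfloor d/2\rfloor$ eigenvalues equal to $2/3$, as many equal to $4/3$, and one equal to 1 if $d$ is odd. Put $A=(2\pi e)^{-N}$. Since $\frac14\log(9/8)>0.029$, we have
$$2f_0(\boldsymbol s_0)\le Ae^{0.001d},\qquad f_1(\boldsymbol s_0)/2\ge Ae^{0.029d}$$
with probability tending to one under the respective laws.

Write the estimate as $T=\sum_ka_kV_k$, where $V_k=\{D_{(k)}^2/(2d)\}^{-N}$. Under either law, $\|\boldsymbol s_i-\boldsymbol s_0\|^2/(2d)$ concentrates exponentially around one. For small enough $c\le0.005$, all the $V_k$ therefore lie in $[e^{-0.005d},e^{0.005d}]$ with probability tending to one. Consistency at $f_1$ then forces $|a_{k^*}|\ge Ae^{0.019d}$ for some nonrandom $k^*$ when $d$ is large.

Now work under $f_0$. Suppose that $0\le T\le Ae^{0.001d}$ and that $\boldsymbol s_i$ has rank $k^*$. Then $V_{k^*}$ lies in an interval of length $e^{-0.018d}$ determined by $\boldsymbol s_0$ and the other observations. Within the range above, this confines $\|\boldsymbol s_i-\boldsymbol s_0\|^2$ to an interval of length $Ce^{-0.013d}$. Its conditional law is noncentral chi-squared, with density at most $1/2$. Summing over $i$ gives
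$$P(0\le T\le Ae^{0.001d})\le Cne^{-0.013d}+o(1)\to0.$$
So $T$ is not consistent at $f_0$. □

**Table 1.** Sample sizes for consistency on $\mathcal N_K$ as $d\to\infty$.

| Estimate | Sample size |
|---|---|
| One $U_k^*$, or a convex combination | at least $d^{(1/4-o(1))d}$ |
| $\sum_k\omega_kU_k^*$ with nonrandom real weights | at least $e^{cd}$ |
| Any function of the distances to $\boldsymbol s_0$ | at least $\exp\{(\log d)^2/25\}$ |
| The proposed estimate (7) | at most $\exp\{C(\log d)^2\}$ |

## 4. Conclusion and future research

In high dimensions, the last term of a nearest neighbor combination is far from optimal. For normal laws with bounded condition number, $O(\log d)$ orders near $n/2$, combined on the logarithmic scale, give consistency in dimensions as large as $\exp(c\sqrt{\log n})$. Apart from the constant $c$, no function of the distances does better. The same construction needs only a quasi-polynomial sample on the nonparametric class $\mathcal M_K$, without estimating the basis, the marginal laws or the dependence graph.

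These results describe the information contained in the distances, and we do not propose (7) for routine use. Its weights and constants are very large, and we have run no simulation. When the coordinates are available and the law is known to be normal, a parametric fit needs only polynomially many observations.

Three questions remain. For $\mathcal M_K$, we have placed the logarithm of the required sample size between orders $(\log d)^2$ and $(\log d)^C$, but have not found the exact power. The constant $\rho$ depends on $K$, and a data-based choice would be useful. Finally, our proofs use a normal component in the observations, and we do not know the required sample size when the coordinates have only finitely smooth densities.

## References

Barvinok, A., 2016. Combinatorics and Complexity of Partition Functions. Springer, Cham.

Berrett, T.B., Samworth, R.J., Yuan, M., 2019. Efficient multivariate entropy estimation via k-nearest neighbour distances. The Annals of Statistics 47, 288–318.

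Biau, G., Chazal, F., Cohen-Steiner, D., Devroye, L., Rodríguez, C., 2011. A weighted k-nearest neighbor density estimate for geometric inference. Electronic Journal of Statistics 5, 204–237.

Biroli, G., Mézard, M., 2024. Kernel density estimators in large dimensions. arXiv:2408.05807.

Daniels, H.E., 1954. Saddlepoint approximations in statistics. The Annals of Mathematical Statistics 25, 631–650.

Dobrushin, R.L., 1996. Estimates of semi-invariants for the Ising model at low temperatures. American Mathematical Society Translations, Series 2, 177, 59–81.

Kong, W., Valiant, G., 2017. Spectrum estimation from samples. The Annals of Statistics 45, 2218–2247.

Kung, Y.-H., Lin, P.-S., Kao, C.-H., 2012. An optimal k-nearest neighbor for density estimation. Statistics and Probability Letters 82, 1786–1791.

Loftsgaarden, D.O., Quesenberry, C.P., 1965. A nonparametric estimate of a multivariate density function. The Annals of Mathematical Statistics 36, 1049–1051.

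Mack, Y.P., Rosenblatt, M., 1979. Multivariate k-nearest neighbor density estimates. Journal of Multivariate Analysis 9, 1–15.

Massart, P., 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. The Annals of Probability 18, 1269–1283.

McDonald, D.J., 2017. Minimax density estimation for growing dimension. arXiv:1702.08895.

Okuno, A., Shimodaira, H., 2020. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. Advances in Neural Information Processing Systems 33.

Samarov, A., Tsybakov, A., 2004. Nonparametric independent component analysis. Bernoulli 10, 565–582.

Silverman, B.W., 1986. Density Estimation for Statistics and Data Analysis. Chapman & Hall, London.

Temme, N.M., 1982. The uniform asymptotic expansion of a class of integrals related to cumulative distribution functions. SIAM Journal on Mathematical Analysis 13, 239–253.

Terrell, G.R., Scott, D.W., 1980. On improving convergence rates for nonnegative kernel density estimators. The Annals of Statistics 8, 1160–1163.

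Widder, D.V., 1941. The Laplace Transform. Princeton University Press, Princeton.

Wood, A.T.A., Booth, J.G., Butler, R.W., 1993. Saddlepoint approximations to the CDF of some statistics with nonnormal limit distributions. Journal of the American Statistical Association 88, 680–686.

Zhao, P., Lai, L., 2022. Analysis of KNN density estimation. IEEE Transactions on Information Theory 68, 7971–7995.
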